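# A short convergence proof for parallel stochastic line search methods with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bajović, Jakovetić, Krejić and Krklec Jerinkić proposed a master-worker line search method for finite sums of continuously differentiable functions that are bounded from below. The probability with which a worker is activated may rise or fall from one iteration to the next. Under their conditions on the parameters and search directions, their main theorem states that every run is either unbounded or has only stationary accumulation points. We give a short, self-contained proof under the same assumptions. One inequality in the printed algorithm must be made strict, since the theorem is false otherwise. The proof rests on one observation: each increase of the activation probability moves one of finitely many monotone quantities a fixed distance towards a bound. No comparison of the samples drawn at different iterations is needed.

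**Key words:** Variable sample methods; Finite sums; Nonmonotone line search; Non-convex cost functions; Feedback.

## 1 Introduction

The problem of interest is

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

with smooth, possibly non-convex components that are bounded from below. When $f$ is expensive to evaluate, it is natural to work with an average over a sample of the components and to let the observed progress determine the sample size.

Rules that can both enlarge and reduce the sample were developed for trust region methods in [2], for line search methods in [4], and for nonmonotone line search in [5]. Bajović, Jakovetić, Krejić and Krklec Jerinkić [1] carried this approach over to a master-worker system, where the master controls only the probability $p_k$ with which each worker is active. In some later methods, such as [6, 7], the sample size never decreases, so for a finite sum it stabilizes automatically. For the method of [1], stabilization is the main difficulty, because $p_k$ may oscillate and every change of $p_k$ brings a new random sample.

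In this paper we give a simpler proof of the main theorem of [1], Theorem 3.3 there, together with the two theorems that lead to it. We keep the assumptions of [1], which are restated below: A1 on the costs, C1–C3 on the parameters, and A2–A3 on the directions. Under A1 and C1–C3, every infinite run has $p_k=1$ from some iteration on. If A2 and A3 also hold, all accumulation points of a bounded run are stationary for $f$. We correct one inequality in the printed algorithm. Section 2 shows that the theorem fails without a correction and that the proof in [1] already presupposes one. The rate estimates of [1] for strongly convex costs are separate results and are not considered here.

The only earlier proof for this method that we know is the one in [1]. It excludes oscillation by contradiction. It sorts the late iterations into three cases, selects the largest probability used infinitely often, and passes through three nested sets of iterations. The last of these comes from a pigeonhole argument over the subsets of workers. This produces a single sample whose average decreases by a fixed amount infinitely many times.

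We keep from [1] the principle that a quantity bounded from below cannot keep decreasing by a fixed amount, but apply it to the record values that the master stores. A record is monotone whichever samples produced it, so the increases of $p_k$ can be counted directly. The largest recurrent probability, the nested subsequences and the recurrent sample all disappear, and the finiteness of the family of samples is no longer used. A single summation then shows that the limiting probability is one and supplies the estimate needed for stationarity.

The remaining ingredients are known. The summation is the one used in [1], which follows [4, Lemma 4.1]. The passage to stationary points, for which [1] refers to the literature, is written out here. It is the classical continuity argument for the Armijo rule; see, e.g., Polak [9].

**Paper organization.** Section 2 states the method and the correction. Subsection 3.1 contains the whole convergence proof. Subsection 3.2 derives two further consequences under additional hypotheses, and Section 4 concludes.

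## 2 Model and algorithm

The model and algorithms in this section are those of [1], with the adjustments described in the final remark. Worker $i\in\mathcal N=\{1,\dots,N\}$ holds $f_i$, and the master holds the iterate $x_k$.

**A 1.** *The functions $f_1,\dots,f_N$ belong to $C^1(\mathbb R^n)$ and are bounded from below.*

For a nonempty set $\mathcal S\subseteq\mathcal N$, write $f_{\mathcal S}=|\mathcal S|^{-1}\sum_{i\in\mathcal S}f_i$, and put $f_\emptyset=0$. Fix a common lower bound $M\le 0$ for the $f_i$. Then $f_{\mathcal S}\ge M$ for every $\mathcal S$.

Let $\mathcal N_k$ be the set of active workers at iteration $k$, and let $g_k=\nabla f_{\mathcal N_k}(x_k)$. The master chooses a direction $d_k$ with $d_k^Tg_k<0$, or $d_k=0$ if $g_k=0$. Given $\beta,\eta\in(0,1)$, the step size $\alpha_k$ is the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that

$$f_{\mathcal N_k}(x_k+\alpha d_k)\le f_{\mathcal N_k}(x_k)+\eta\alpha\, d_k^Tg_k+e_k. \tag{2}$$

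The tolerances $e_k$, a device that goes back to [8], satisfy the following condition.

**C 1.** *We have $e_k>0$ for all $k$, and $\sum_{k\ge0}e_k<\tilde e<\infty$.*

Since $e_k>0$, inequality (2) holds for all small $\alpha$, so $\alpha_k$ exists. The progress of the step is measured by

$$dm_k=-\alpha_kd_k^Tg_k\ge0.$$

The activation probability $p_k$ lies in a fixed set $\Pi=\{\pi_1,\dots,\pi_m\}$, where $0<\pi_1<\dots<\pi_m=1$. It is updated by comparing $dm_k$ with an estimate $\varepsilon_k(p)$ of the sampling error.

**C 2.** *For all $k$, $\varepsilon_k(p)\ge0$ on $\Pi$ and $\varepsilon_k(p)\ge\kappa>0$ on $\Pi\setminus\{1\}$.*

The master also stores a lower bound $p_k^{\min}$ for the next probability and, for each $\pi_j$, a number $[F_k]_j$ that we call its *record*. Their update uses two parameter sequences.

**C 3.** *For all $k$, $\theta_k\ge\theta>0$ and $\gamma_k\ge\gamma>0$.*

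**ALGORITHM 1.** *Lower bound and records*

If $p_{k+1}\le p_k$, keep the lower bound and all records. If $p_{k+1}=\pi_j>p_k$, put $v_k=f_{\mathcal N_{k+1}}(x_{k+1})$ and do the following.

- **S1** If $[F_k]_j-v_k<\theta_k$, set $p_{k+1}^{\min}=\min\{1,p_k^{\min}+\gamma_k\}$. Otherwise keep the lower bound.
- **S2** Set $[F_{k+1}]_j=\min\{[F_k]_j,v_k\}$ and keep the other records.

**ALGORITHM 2.** *Activation probability*

Let $\nu_1\in(0,1)$ be fixed, and put $q_k=\min\{\pi\in\Pi:\pi\ge p_k^{\min}\}$.

- **S1** If $p_k<p_k^{\min}$, set $p_{k+1}=q_k$ and skip S2.
- **S2** Choose $p_{k+1}$ as follows.
  1. If $dm_k=\varepsilon_k(p_k)$, take $p_k$.
  2. If $dm_k>\varepsilon_k(p_k)$, take the largest $\pi\in\Pi\cap[p_k^{\min},p_k]$ with $dm_k\le\varepsilon_k(\pi)$, or $q_k$ if there is none.
  3. If $\nu_1\varepsilon_k(p_k)\le dm_k<\varepsilon_k(p_k)$, take the smallest $\pi\in\Pi\cap[p_k,1]$ with $dm_k\ge\varepsilon_k(\pi)$, or $1$ if there is none.
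  4. If $dm_k<\nu_1\varepsilon_k(p_k)$, take $1$.

To *draw a sample at level $p$* means to activate each worker independently with probability $p$. At level $1$ the sample is $\mathcal N$.

**ALGORITHM 3.** *The main algorithm*

- **S0** Choose $x_0$. Set $k=0$, $p_0=p_0^{\min}=\pi_1$, and $[F_0]_j=+\infty$ for all $j$. Draw $\mathcal N_0$ at level $p_0$.
- **S1** Compute $d_k$ and $\alpha_k$, and set $x_{k+1}=x_k+\alpha_kd_k$.
- **S2** Compute $p_{k+1}$ by Algorithm 2.
- **S3** If $p_{k+1}=p_k$, keep $\mathcal N_{k+1}=\mathcal N_k$. Otherwise draw $\mathcal N_{k+1}$ at level $p_{k+1}$.
- **S4** Compute $p_{k+1}^{\min}$ and $F_{k+1}$ by Algorithm 1.
- **S5** Increase $k$ by one. Stop if $\mathcal N_k=\mathcal N$ and $g_k=0$, and otherwise return to S1.

An outcome $\omega$ is a complete run of Algorithm 3, and the conditions are assumed for every outcome. We need only two properties of Algorithm 2:

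$$p_{k+1}\ge p_k^{\min}, \tag{3}$$

$$p_k<1\ \text{ and }\ dm_k<\nu_1\kappa\quad\Longrightarrow\quad p_{k+1}>p_k. \tag{4}$$

Property (3) holds in every branch, since S2 is reached only when $p_k\ge p_k^{\min}$. Under the hypotheses of (4), condition C2 shows that either S1 or case 4 of S2 applies, and both increase the probability.

**Remark (the printed algorithm).** Step S1 of Algorithm 2 is printed in [1] with the test $p_k\le p_k^{\min}$. Because $p_0=p_0^{\min}=\pi_1$, that test keeps the probability, the lower bound and the sample fixed forever, and the theorem then fails.

For example, take $f_1(x)=(x-1)^2/2$, $f_2(x)=(x+1)^2/2$, $\Pi=\{1/2,1\}$, $x_0=0$, $\eta=1/2$ and $d_k=-g_k/2$, with any parameters satisfying C1–C3. With probability $1/4$ we have $\mathcal N_0=\{1\}$. All unit steps are then accepted and $x_k=1-2^{-k}\to1$, although $f'(1)=1$.

The proof in [1] uses, just after its equation (9), that small progress forces a constant probability to jump to $1$. The strict test provides exactly this. Another repair is to keep the printed test and give case 4 priority over it. Properties (3) and (4), and therefore all our results, hold for both repairs. Our conventions for $\mathcal N_k=\emptyset$ and $g_k=0$ only cover situations in which the strict descent direction required in [1] does not exist.

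## 3 Convergence analysis

### 3.1 Asymptotic analysis

We first show that the full sample is eventually used. The following statement contains Theorems 3.1 and 3.2 of [1].

**Theorem 3.1.** *Assume A1 and C1–C3, and fix any outcome $\omega$. Either Algorithm 3 stops at a stationary point of $f$, or there is a finite $\bar k=\bar k(\omega)$ such that*

$$p_k=1,\qquad \mathcal N_k=\mathcal N,\qquad f(x_k)\le f(x_{\bar k})+\tilde e\qquad\text{for all }k\ge\bar k.$$

*In the second case, $dm_k\to0$.*

*Proof.* By S5, the algorithm can stop only at a stationary point. Suppose that the run is infinite.

We claim that $p_k$ increases only finitely often. The lower bound never falls, so if it reaches $1$, the claim follows from (3). If it stays below $1$, Algorithm 1 shows that each increase $p_k<p_{k+1}=\pi_j$ gives

$$p_{k+1}^{\min}\ge p_k^{\min}+\gamma\qquad\text{or}\qquad M\le [F_{k+1}]_j=v_k\le[F_k]_j-\theta. \tag{5}$$

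The first alternative can occur at most $1/\gamma$ times. The second can occur only finitely often for each of the $m$ records: the record never rises, is finite after the first occurrence, loses at least $\theta$ at each later one, and stays at least $M$. This proves the claim.

Hence $p_k$ is eventually nonincreasing. As $\Pi$ is finite, $p_k$ equals a constant $\bar p$ from some index $\bar k$ on. By S3 of Algorithm 3, the sample is then a fixed set $\mathcal S$. Summing (2) gives

$$f_{\mathcal S}(x_k)+\eta\sum_{l=\bar k}^{k-1}dm_l\le f_{\mathcal S}(x_{\bar k})+\tilde e,\qquad k\ge\bar k. \tag{6}$$

Since $f_{\mathcal S}\ge M$ and $dm_l\ge0$, it follows that $dm_k\to0$. If $\bar p<1$, then (4) would force another increase. Thus $\bar p=1$ and $\mathcal S=\mathcal N$, and (6) gives the bound on $f(x_k)$. ■

The main theorem needs the two assumptions of [1] on the directions.

**A 2.** *There is $c>0$ such that $d_k^Tg_k\le-c\|g_k\|^2$ for all $k$ and all outcomes.*

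**A 3.** *For every outcome in which $\{x_k\}$ is bounded, $\{d_k\}$ is bounded as well.*

**Theorem 3.2** (Theorem 3.3 of [1]). *Assume A1–A3 and C1–C3. For every outcome $\omega$, either the sequence $\{x_k\}$ produced by Algorithm 3 is unbounded, or all its accumulation points are stationary for $f$. A finite run ends at a stationary point.*

*Proof.* By Theorem 3.1, we may assume that the run is infinite, that $f_{\mathcal N_k}=f$ for large $k$, and that $dm_k\to0$. Let $\{x_k\}$ be bounded, and let $x^*$ be an accumulation point. By A3, there are $d^*$ and an infinite index set $K$ along which $(x_k,d_k)\to(x^*,d^*)$.

Suppose that $\nabla f(x^*)\ne0$. Passing to the limit in A2 gives $\nabla f(x^*)^Td^*<0$. Since $\eta<1$, the definition of the derivative yields $t\in\{1,\beta,\beta^2,\dots\}$ with

$$f(x^*+td^*)<f(x^*)+\eta t\,\nabla f(x^*)^Td^*.$$

By continuity, the same inequality holds at $(x_k,d_k)$ for all large $k\in K$. For these $k$ the step $t$ satisfies (2), so $\alpha_k\ge t$. Along $K$ we obtain

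$$dm_k\ge-t\,\nabla f(x_k)^Td_k\longrightarrow-t\,\nabla f(x^*)^Td^*>0,$$

which contradicts $dm_k\to0$. ■

**Remark.** Boundedness of the run and A3 were used only to bound $d_k$ along a subsequence on which $x_k$ converges. If A3 is replaced by $\|d_k\|\le R\|g_k\|$ for a constant $R$, the same proof shows that all accumulation points are stationary, even in an unbounded run.

**Remark.** The proofs use only that the sampled functions are $C^1$, share a lower bound, stay fixed while $p_k$ does, and equal $f$ at level $1$. They therefore also apply when the draws below level $1$ are arbitrary convex combinations of the $f_i$. In that setting no sampled function need recur, so the pigeonhole step of [1] is unavailable.

### 3.2 Non-asymptotic analysis

This subsection is not needed for the main theorem. The count in (5) becomes explicit when the sampled values are also bounded from above.

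**Theorem 3.3.** *Assume A1 and C1–C3, and consider a run of Algorithm 3 in which $f_{\mathcal N_k}(x_k)\le M+\Delta$ for all $k$. Then $p_k$ increases at most*

$$U=2+\frac1\gamma+m\Big(1+\frac\Delta\theta\Big)$$

*times, and the number of steps taken with $p_k<1$ is at most*

$$U+\frac{(1+mU)\Delta+\tilde e}{\eta\nu_1\kappa}.$$

*Proof.* By (3), at most two increases have $p_{k+1}^{\min}=1$. All other increases satisfy (5). Its first alternative occurs at most $1/\gamma$ times. Finite records lie in $[M,M+\Delta]$, so the second occurs at most $1+\Delta/\theta$ times for each $j$. This gives the bound $U$.

The run starts at $\pi_1$, and each increase is followed by at most $m-1$ decreases before any further increase. The steps thus form at most $1+mU$ consecutive blocks, each with a fixed sample. Summing (2) over a block $B$ gives $\eta\sum_{k\in B}dm_k\le\Delta+\sum_{k\in B}e_k$. Hence

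$$\eta\sum_k dm_k\le(1+mU)\Delta+\tilde e.$$

By (4), each step with $p_k<1$ either increases the probability or has $dm_k\ge\nu_1\kappa$. The second bound follows. ■

If the $f_i$ are bounded and $\kappa,\theta,\gamma$ do not depend on the outcome, these bounds can be taken the same for all runs. They count the steps with $p_k<1$ but do not locate the last one, so they do not estimate $\bar k$.

**Remark.** Reference [1] leaves open whether $\bar k(\omega)$ is bounded uniformly in $\omega$. Under A1 and C1–C3 it is, provided that the draws are the only source of randomness. By this we mean that the inputs are fixed, every computed quantity is a function of the samples drawn so far, and every possible sequence of draws is an outcome.

To see this, arrange the possible finite sequences of draws in a rooted tree. Each vertex has at most $2^N$ children. An infinite branch would be a run in which $p_k$ changes infinitely often, which Theorem 3.1 excludes. By Kőnig's lemma [3], a finitely branching rooted tree without an infinite branch is finite. There are therefore only finitely many runs, and one $\bar k$ serves all the infinite ones. This argument gives no explicit value for it.

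## 4 Conclusion

With one inequality in the algorithm corrected, the main theorem of [1] follows under its original assumptions from a count, a summation and a continuity argument. The lower bound and the records allow only finitely many increases of the activation probability, so the sample is eventually fixed. On a fixed sample the progress measure tends to zero. This forces the sample to be the full one and makes the accumulation points of bounded runs stationary. We have not obtained an explicit bound on the iteration from which the full sample is used permanently.
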